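# Loose Consistency Needs Long Products or Many Learned Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

An off-policy Temporal-Difference (TD) algorithm is *loosely consistent* if its expected update leads to the fixed point of On-policy TD($\lambda$). There are two standard routes to this property. One multiplies importance-sampling ratios, in products that grow without limit. The other learns the density ratio, which takes $n$ coefficients when there are $n$ states. We ask whether a little of each is enough, and show that it is not. Suppose that an oracle weights the update by a nonnegative combination of nonnegative traces, none of which multiplies more than $k$ ratios. We prove that $n-k$ traces suffice. This number is optimal up to a constant factor when $k<n^{1-\varepsilon}$, and up to a logarithmic factor for every $k$. Without learned coefficients, we determine the shortest products exactly: a consistent update needs $n$ ratios in the one-step case and $2n-1$ in the multi-step case. We also show that a trace that is one ratio too short can be no better than a blind guess, and that an algorithm that sees only features needs unbounded products even with two states.

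## 1 INTRODUCTION

Off-policy policy evaluation estimates the value function of a *target policy* from data generated by a *behavior policy*. With linear function approximation, the solution depends on how the states are weighted. A natural goal is the *on-policy fixed point*, whose approximation error is well controlled (Tsitsiklis and Van Roy, 1997). He et al. (2023) call an algorithm *loosely consistent* if its expected update converges to this point.

One route to loose consistency is to learn the ratio between the stationary distributions of the two policies. This density ratio and its discounted analogue have been studied extensively (Hallak and Mannor, 2017; Liu et al., 2018; Che et al., 2025; van der Laan and Kallus, 2026). The correction is exact only if the model can represent the ratio, and a linear model that does so for every target policy is as large as a table.

The other route is to multiply importance-sampling (IS) ratios. Full-IS-TD($\lambda$) (Precup et al., 2001) multiplies all past ratios. LC-ETD($\lambda,\beta,\nu$) (He et al., 2023) averages products of all lengths. Neither needs a model of the density ratio, but long products can have exponentially large variance (Liu et al., 2020). Products have therefore been truncated, restarted, or thinned (Zhang and Whiteson, 2022; Guan et al., 2022; Bossens and Thomas, 2022), generally at the cost of bias. These analyses concern particular rules and do not say what the best rule of a given length can achieve.

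In this paper, we ask *how many ratios a loosely consistent algorithm must multiply, and how many of them can be replaced by learning*. Counting degrees leaves open an attractive compromise, in which $\sqrt n$ learned coefficients and products of length $\sqrt n$ handle $n$ states. Our main theorem rules this out for nonnegative traces and coefficients: products shorter than $\sqrt n$ still require about $n/4$ coefficients. The two resources add rather than multiply. We then find the exact length needed without learning, for every $\lambda$, and the bias caused by falling short. Table 1 summarizes the lengths. To our knowledge, these are the first lower bounds on product length that hold for all choices of products and of their history-dependent coefficients.

Table 1: The shortest products that give loose consistency on all $n$-state tasks.

| Object | Shortest length | Theorem |
|---|---|---|
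| $J\le n$ nonnegative traces with learned nonnegative coefficients | between $n-1-2J\ln J$ and $n-J$ | 3.2 |
| One trace, of any sign | $n-1$ | 3.2, 3.6 |
| Whole update, $\gamma\lambda=0$ | $n$ | 3.5 |
| Whole update, $\gamma\lambda>0$ | $2n-1$ | 3.5 |
| Whole update, without state labels | $\infty$ | 3.8 |

Several of our tools are classical. Lower bounds through polynomial degree, including the parity argument behind Theorem 3.6(b), go back to Minsky and Papert (1969). Comparing the leading terms of spanning-tree sums is the method of Freidlin and Wentzell (1984), and exploiting the absence of cancellation is standard in monotone complexity (Jerrum and Snir, 1982). Our upper bounds draw one independent transition from each state, as Lovász and Winkler (1995) did for exact sampling, and reduce a chain to a subset of its states (Meyer, 1989; Calvin et al., 2006). The main new step shows that each short trace effectively watches a fixed set of at most $k+1$ states.

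## 2 BACKGROUND

We follow the setting of He et al. (2023). A Markov Decision Process (MDP) has states $\mathcal S=\{1,\dots,n\}$ with $n\ge2$, finitely many actions, transition function $p$, reward function $r$, and discount factor $\gamma\in[0,1)$. The behavior policy $\mu$ generates $S_0,A_0,R_1,S_1,\dots$. For a target policy $\pi$, the IS ratio is $\rho_t\doteq\pi(A_t|S_t)/\mu(A_t|S_t)$. Values are approximated by $\boldsymbol\Phi\boldsymbol\theta$, and $\boldsymbol\phi_t$ is the feature vector of $S_t$.

**Assumption 2.1** (Ergodicity)**.** Both policies induce irreducible, aperiodic chains on $\mathcal S$.

**Assumption 2.2** (Coverage)**.** $\mu(a|s)=0$ implies $\pi(a|s)=0$.

**Assumption 2.3** (Independent Features)**.** $\boldsymbol\Phi$ has full column rank.

A *task* consists of an MDP, a behavior policy, and features. Target policies always range over those satisfying the assumptions. We write $\mathbf P_\pi$, $\mathbf r_\pi$, and $\mathbf d_\pi$ for the transition matrix, mean rewards, and stationary distribution under $\pi$. The matrix $\mathbf D_{\mathbf v}$ has the vector $\mathbf v$ on its diagonal, $\mathbf e_s$ is a unit vector, and $\kappa\doteq\gamma\lambda$.

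**Loose Consistency** Consider an algorithm

$$\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\alpha(\mathbf b_t-\mathbf A_t\boldsymbol\theta_t),\tag{1}$$

whose expected update is given by $\mathbf A\doteq\lim_t\mathbb E_\mu[\mathbf A_t]$ and $\mathbf b\doteq\lim_t\mathbb E_\mu[\mathbf b_t]$. The on-policy fixed point is $\boldsymbol\theta_{\rm On}\doteq\mathbf A_{\rm On}^{-1}\mathbf b_{\rm On}$, where

$$\mathbf A_{\rm On}\doteq\boldsymbol\Phi^\top\mathbf D_{\mathbf d_\pi}(\mathbf I-\kappa\mathbf P_\pi)^{-1}(\mathbf I-\gamma\mathbf P_\pi)\boldsymbol\Phi,\qquad \mathbf b_{\rm On}\doteq\boldsymbol\Phi^\top\mathbf D_{\mathbf d_\pi}(\mathbf I-\kappa\mathbf P_\pi)^{-1}\mathbf r_\pi .$$

The matrix $\mathbf A_{\rm On}$ is positive definite (Tsitsiklis and Van Roy, 1997). We call the algorithm *consistent* on a task if it is loosely consistent for every target policy. That is, the limits exist, the eigenvalues of $\mathbf A$ have positive real parts, and $\mathbf A^{-1}\mathbf b=\boldsymbol\theta_{\rm On}$. With the single feature $\phi\equiv1$, we have $\theta_{\rm On}=\mathbf d_\pi^\top\mathbf r_\pi/(1-\gamma)$ for every $\lambda$.

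**Traces** Many one-step algorithms take the form

$$\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\alpha\rho_tF_t\,(R_{t+1}+\gamma\boldsymbol\phi_{t+1}^\top\boldsymbol\theta_t-\boldsymbol\phi_t^\top\boldsymbol\theta_t)\,\boldsymbol\phi_t,$$

where the *trace* $F_t$ is determined by the history up to $S_t$. We consider traces whose *weighting*

$$m_\pi(s)\doteq\lim_{t\to\infty}\mathbb E_\mu\big[F_t\,\mathbb 1\{S_t=s\}\big]$$

exists for every target policy. With the constant feature, stability means $\mathbf 1^\top\mathbf m_\pi>0$, and the fixed point is $\bar{\mathbf m}_\pi^\top\mathbf r_\pi/(1-\gamma)$, where $\bar{\mathbf m}_\pi\doteq\mathbf m_\pi/\mathbf 1^\top\mathbf m_\pi$. Hence a weighting gives consistency for all features and rewards exactly when it is a positive multiple of $\mathbf d_\pi$.

**LC-ETD($\lambda,\beta,\nu$)** He et al. (2023) use the trace $F_t=(1-g(t))\rho_{t-1}F_{t-1}+g(t)$ with $g(t)=(1-\beta)(t+1)^{-\nu}$. Their Table 1 expands this trace and its predecessors as nonnegative combinations of

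$$1,\quad\rho_{t-1},\quad\rho_{t-1}\rho_{t-2},\quad\dots,\quad\rho_{t-1}\cdots\rho_0 .$$

Every consistent method in that table uses arbitrarily long products.

**COP-TD** Hallak and Mannor (2017) instead weight the update by a combination of nonnegative state features. They learn the coefficients by a second stochastic approximation and project them onto a simplex.

**Spanning Trees** For nonnegative numbers $x=(x_{ss'})_{s\ne s'}$, let

$$\tau(s;x)\doteq\sum_T\prod_{(u,u')\in T}x_{uu'},$$

where $T$ ranges over the spanning trees of $\mathcal S$ directed toward $s$. Such a tree has one edge out of each state other than $s$. Suppose that $x$ consists of the off-diagonal entries of $\mathbf P_\pi$. The matrix-tree theorem says that $\tau(s;x)$ is the determinant of $\mathbf I-\mathbf P_\pi$ with row and column $s$ removed. The Markov chain tree theorem says that $\tau(\cdot\,;x)$ is a positive multiple of $\mathbf d_\pi$. See Pitman and Tang (2018) for both.

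## 3 THE LENGTH OF CONSISTENT UPDATES

### COUNTING RATIOS

We allow much more than products of consecutive ratios with deterministic coefficients.

**Definition 3.1** (Length)**.** A quantity computed at time $t$ has *length at most $k$* if it equals

$$\sum_{I\subseteq\{0,\dots,t\},\ |I|\le k}C_I\prod_{i\in I}\rho_i,$$

where each $C_I$ is a function of the history that does not depend on $\pi$. A trace has length at most $k$ if every $F_t$ does. An algorithm of the form (1) has length at most $k$ if every entry of every $\mathbf A_t$ and $\mathbf b_t$ does.

Except in Theorem 3.8, our lower bounds let the $C_I$ use unlimited memory, the state labels, and the true transition function. Our upper bounds use the state labels and $n$, but not the transition function.

### LEARNING INSTEAD OF MULTIPLYING

The two routes have a common generalization. Take $J$ traces of length at most $k$, with weightings $\mathbf m_{1,\pi},\dots,\mathbf m_{J,\pi}$, and weight the update by

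$$F_t=w_1F_t^{(1)}+\dots+w_JF_t^{(J)}.$$

COP-TD has $k=0$, whereas LC-ETD has $J=1$ and $k=\infty$. We say that the traces *realize* $\mathbf d_\pi$ if $\mathbf d_\pi=\sum_jw_j\mathbf m_{j,\pi}$ for some $\mathbf w\ge\mathbf 0$. The vector $\mathbf w$ may depend arbitrarily on $\pi$ and the task, so lower bounds apply to every way of learning it.

*Can a few short traces realize $\mathbf d_\pi$ for every target policy?* They cannot even meet a much weaker requirement. We say that the traces have *bounded distortion* if there is a constant $C$ such that every target policy has some $\mathbf w\in\mathbb R^J$ with

$$d_\pi(s)\le\sum_{j=1}^J|w_j\,m_{j,\pi}(s)|\le C\,d_\pi(s)\qquad\text{for all }s.\tag{2}$$

Nonnegative traces that always realize $\mathbf d_\pi$ satisfy Eq. (2) with $C=1$. The proofs of all theorems are in the appendix.

**Theorem 3.2** (Length versus Learning)**.** *Let $0\le k\le n-1$.*

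*(a) On every $n$-state task, there are $n-k$ nonnegative traces of length at most $k$ that realize $\mathbf d_\pi$ for every target policy.*

*(b) There is an $n$-state task on which any $J$ traces of length at most $k$ with bounded distortion satisfy*

$$J\ \ge\ \frac n2\left(1-\frac{\ln(k+1)}{\ln n}\right)\qquad\text{and}\qquad 2J\ln J\ \ge\ n-k-1.$$

*(c) Suppose in (b) that each trace also has a home state, at which its weighting is nonzero for every target policy. Then $J\ge n-k$. The traces in (a) have home states.*

*Remark* 3.3. If $k+1\le n^{1-\varepsilon}$, then $J\ge\varepsilon n/2$. Thus such products reduce the size of a density-ratio model by at most a constant factor. At the other end, $J$ learned coefficients shorten the products by at most $2J\ln J$ ratios, however large $n$ is. Counting degrees gives only $J(k+1)\ge n$ (see Section 4).

*Remark* 3.4. Because $C$ is arbitrary, the lower bounds also cover approximation within any fixed factor and signed combinations with bounded cancellation. Part (b) further survives replacing each ratio by $\min(c,\rho_t)$ for a fixed $c>0$. Its proof only uses policies with $\mathbf P_\pi$ near $\mathbf I$, where this clipping is affine in $\pi$.

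### THE SHORTEST CONSISTENT UPDATE

We now remove the learned coefficients and allow any update of the form (1), with any signs. *What is the shortest consistent update, and does bootstrapping change the answer?* Multi-step bootstrapping costs exactly $n-1$ further ratios, however small $\gamma\lambda>0$ is.

For the upper bound, we divide time into *rounds*. The first round begins at the first visit to state 1. A round ends, and the next begins, at the first return to state 1 by which a transition from every state has been observed in that round. The round's *table* records the first transition from each state $s$: its reward $\hat r_s$, next state $s^+$, and ratio $\hat\rho_s$. Let $\hat{\mathbf P}$ have rows $\hat\rho_s\mathbf e_{s^+}^\top$, and let $\hat{\mathbf L}\doteq\mathbf D_{\hat{\boldsymbol\rho}}-\hat{\mathbf P}$. Algorithm 1 applies Cramer's rule to these matrices and omits the divisions. Here $\operatorname{adj}$ denotes the adjugate.

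> **Algorithm 1:** Cramer TD($\lambda$)
>
> At the last step of each round after the first:
>
> 1. From the previous table, let $\hat\tau(s)$ be the determinant of $\hat{\mathbf L}$ with row and column $s$ removed.
> 2. From the current table, form $\hat{\mathbf P}$ and $\hat\delta(s)=\hat\rho_s\big(\hat r_s+\gamma\boldsymbol\phi(s^+)^\top\boldsymbol\theta-\boldsymbol\phi(s)^\top\boldsymbol\theta\big)$.
> 3. Set $\boldsymbol\theta\leftarrow\boldsymbol\theta+\alpha\,\boldsymbol\Phi^\top\mathbf D_{\hat{\boldsymbol\tau}}\operatorname{adj}(\mathbf I-\kappa\hat{\mathbf P})\,\hat{\boldsymbol\delta}$.

**Theorem 3.5** (Exact Length)**.** *Let $\lambda\in[0,1]$. Set $k^*=n$ if $\gamma\lambda=0$, and $k^*=2n-1$ otherwise.*

*(a) Algorithm 1 has length at most $k^*$ and is consistent on every $n$-state task. If round $j$ uses a step size $\alpha_j>0$, nonincreasing in $j$, with $\sum_j\alpha_j=\infty$ and $\sum_j\alpha_j^2<\infty$, then $\boldsymbol\theta_t\to\boldsymbol\theta_{\rm On}$ almost surely.*

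*(b) There is an $n$-state task with three actions and one feature on which no algorithm of length less than $k^*$ is consistent.*

### THE BIAS OF SHORTER PRODUCTS

By Theorem 3.2(a), one trace of length $n-1$ has no bias. *How much is lost with a shorter one?* For a trace with $\mathbf 1^\top\mathbf m_\pi>0$, define the *bias* as $\frac12\|\bar{\mathbf m}_\pi-\mathbf d_\pi\|_1$. This is the largest error in $(1-\gamma)\theta$ for the constant feature and rewards in $[0,1]$. We call an MDP *$\sigma$-mixing* if there is a distribution $\xi$ with $p(\cdot|s,a)\ge(1-\sigma)\xi$ for all $s$ and $a$.

**Theorem 3.6** (Bias of Short Traces)**.** *Consider traces of any sign with $\mathbf 1^\top\mathbf m_\pi>0$ for all target policies.*

*(a) There is an $n$-state task on which every trace of length at most $n-2$ has*

$$\sup_\pi|\bar m_\pi(n)-d_\pi(n)|\ge\tfrac12 .$$

*(b) Let $\sigma\in(0,1)$. The trace $\rho_{t-1}\cdots\rho_{t-k}$ has bias at most $\sigma^{k+1}$ in every $\sigma$-mixing MDP. For every $\varepsilon>0$, there is a $\sigma$-mixing task on which every trace of length at most $k$ has bias at least $\sigma^{k+1}-\varepsilon$ for some target policy.*

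*Remark* 3.7. Guessing $d_\pi(n)=1/2$ without any data matches the error in (a). Part (b) says that, when the number of states is unrestricted, the most recent $k$ ratios are exactly the best ones to keep. Hu and Wager (2023) proved that such partial-history weights attain the minimax statistical rate under partial observability. Part (b) gives the exact minimax bias at each length, even against traces that see the state and know the model.

### WITHOUT STATE LABELS

LC-ETD does not use state labels. We call an algorithm *feature-based* if its coefficients $C_I$ are functions of the observed features, actions, and rewards, and these functions are the same in every MDP. *Could such an algorithm use bounded products, given a bound on $n$?* It could not.

**Theorem 3.8** (Unbounded Length)**.** *For any $\gamma$ and $\lambda$, no feature-based algorithm of finite length is consistent on all two-state tasks. This remains true if Update (1) includes finitely many auxiliary parameters and only the $\boldsymbol\theta$-component of its fixed point must equal $\boldsymbol\theta_{\rm On}$.*

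## 4 HARD TASKS

The lower bounds use four tasks. In each, the behavior policy is uniform.

**Lock Task** There are three actions. *Advance* moves from $s<n$ to $s+1$ and from $n$ to 1. *Reset* moves to state 1. *Stay* leaves the state unchanged. Let $\pi_z$ advance with probability $z\in(0,1)$ and reset otherwise. Then

$$\mathbf d_{\pi_z}\propto(1,z,\dots,z^{n-1}).$$

These vectors span $\mathbb R^n$. A weighting of degree $k$ in $z$ stays in a subspace of dimension at most $k+1$. Hence $J(k+1)\ge n$, even with arbitrary signs. This family cannot give more, because its stationary vector can be cut into segments proportional to $(1,z,\dots,z^k)$. We use the task for Theorems 3.5(b) and 3.6(a).

**Complete Task** There are $n$ actions, and action $s'$ always leads to state $s'$. The target policy can therefore produce any transition matrix. This lets us choose the chain after seeing the traces. We first slow the states down at unrelated speeds, which reduces each trace to a leading term that watches at most $k+1$ states. We then arrange the states in a line on which no trace watches a long segment. We use the task for Theorem 3.2(b) and (c).

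**Sum Task** The states are the pairs $(i,g)$ with layer $0\le i\le k+1$ and $g\in\mathbb Z_q$. The actions are the elements of $\mathbb Z_q$. With probability $\sigma$, action $a$ moves $(i,g)$ to $(i+1,g+a)$, except that states in the last layer stay in place. Otherwise the process restarts. A restart goes to $(0,0)$ with probability $1-1/q$ and to a uniformly random state with probability $1/q$. We use the task for Theorem 3.6(b).

**Aliased Task** There are two states, the feature is constant, and the reward equals the action $a\in\{0,1\}$. In state 1, action 1 leads to state 2 with probability $q\in(0,1)$. All other transitions lead to state 1. The features, actions, and rewards carry no information about $q$. We use the task for Theorem 3.8.

## 5 CONCLUSIONS AND DISCUSSION

We have shown that the long products in loosely consistent algorithms are unavoidable. Without state labels, their length must be unbounded. With labels, the shortest consistent update has length exactly $n$ or $2n-1$. Learning a nonnegative combination of nonnegative traces saves one ratio per coefficient, up to a logarithmic factor. A method that needs both short products and a small model must therefore accept bias, use structure in the MDP, or leave these classes.

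Our results are worst-case statements about length and do not bound sample complexity. The constructions serve to show that the lower bounds are tight, and we do not propose them as practical algorithms. Two questions remain open. We do not know whether exact realization requires $J\ge n-k$ without home states. For signed combinations with unbounded cancellation, we have proved only $J(k+1)\ge n$.

## A TWO LEMMAS

**Lemma A.1** (Polynomial Limits)**.** *Fix a task. Suppose that every $X_t$ has length at most $k$ and that $\lim_t\mathbb E_\mu[X_t]$ exists on a set of target policies. On that set, the limit equals a polynomial of degree at most $k$ in the entries of $\pi$.*

*Proof.* The expectation $\mathbb E_\mu[X_t]$ is a finite sum over histories. Neither their probabilities nor the $C_I$ depend on $\pi$, and each ratio is linear in $\pi$. So the expectation is a polynomial of degree at most $k$. The restrictions of these polynomials to any set form a finite-dimensional space of functions, which is closed under pointwise limits. ∎

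**Lemma A.2** (Rounds)**.** *The rounds are i.i.d. with finite mean duration $\bar T$. The rows of a table are independent, with $\mathbb E\hat{\mathbf P}=\mathbf P_\pi$ and $\mathbb E\hat{\mathbf L}=\mathbf I-\mathbf P_\pi$. Let $X_t$ be zero before the second round, and afterwards a fixed bounded function of the previous round, the current round, and the position of $t$ in it. Then*

$$\lim_{t\to\infty}\mathbb E_\mu[X_t]=\frac1{\bar T}\,\mathbb E_\mu\Big[\sum_{t\text{ in round }2}X_t\Big].$$

*Proof.* The first claim follows from the strong Markov property and irreducibility. To generate a round, give each state an independent i.i.d. list of transitions drawn from $\mu$ and $p$, and read one entry at each visit. The table consists of the first entries, so its rows are independent. Their means follow from coverage.

Next, consider a possible excursion from state 1 to its first return. If it visits every state, it is a possible round. Otherwise it begins some possible round, and repeating it once gives a possible round that is longer by its duration. The greatest common divisor of the round durations thus divides the duration of every excursion. By aperiodicity, it is 1.

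The renewal theorem (Feller, 1968, Chapter XIII) now says that the probability $u_i$ of a round beginning at time $i$ tends to $1/\bar T$. For the process started in state 1, put $h(i)\doteq\mathbb E[X_i\mathbb 1\{i\text{ in round }2\}]$. This sequence is absolutely summable, and $\mathbb E_\mu[X_t]=\sum_{i\le t}u_{t-i}h(i)$. Dominated convergence finishes the proof. ∎

We will also use that $\mathbb E\det\mathbf M=\det\mathbb E\mathbf M$ when the rows of $\mathbf M$ are independent.

## B PROOF OF THEOREM 3.2

### PART (a)

Split $\mathcal S$ into a set $U$ of $n-k$ states and a set $V$ of $k$ states. For $u\in U$, define a vector $\hat{\mathbf g}_u$ from a table by

$$\hat g_u(u)\doteq\det\hat{\mathbf L}_{VV},\qquad \hat g_u(u')\doteq0\ \ (u'\in U\setminus\{u\}),\qquad (\hat{\mathbf g}_u)_V^\top\doteq\hat{\mathbf P}_{uV}\operatorname{adj}(\hat{\mathbf L}_{VV}).$$

An empty determinant is 1. Each entry has length at most $k$.

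For $\epsilon>0$, the matrix $\hat{\mathbf L}_{VV}+\epsilon\mathbf I$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. It therefore has a positive determinant and a nonnegative inverse. Letting $\epsilon\to0$ shows that $\hat{\mathbf g}_u\ge\mathbf 0$.

From the second round on, set $F^{(u)}_t\doteq\hat g_u(S_t)$, computed from the previous table, if $t$ is the first visit to $S_t$ in the current round. At all other times, set $F_t^{(u)}\doteq0$. Each round contains one first visit to each state. By Lemma A.2, the weighting of this trace is $\mathbb E[\hat{\mathbf g}_u]/\bar T$.

Let $\mathbf L\doteq\mathbf I-\mathbf P_\pi$. Irreducibility gives $\det\mathbf L_{VV}>0$. Since the rows of the table are independent, $\mathbb E[\hat{\mathbf g}_u]=\det(\mathbf L_{VV})\,\mathbf g_u$, where $\mathbf g_u$ equals $\mathbf e_u$ on $U$ and $(\mathbf P_\pi)_{uV}\mathbf L_{VV}^{-1}$ on $V$. Stationarity gives $(\mathbf d_\pi)_V^\top\mathbf L_{VV}=(\mathbf d_\pi)_U^\top(\mathbf P_\pi)_{UV}$, so

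$$\mathbf d_\pi=\sum_{u\in U}d_\pi(u)\,\mathbf g_u .$$

Thus the traces realize $\mathbf d_\pi$, and $u$ is a home state of $F^{(u)}$. ∎

### PART (b)

We use the Complete task and parameterize a policy by the off-diagonal entries $x=(x_{ss'})$ of its transition matrix. We call $(x_{ss'})_{s'\ne s}$ *row $s$*. By Lemma A.1, each $m_j(s;x)$ is a polynomial of degree at most $k$. We discard any trace whose weighting is identically zero, which only strengthens the claimed bounds.

**Step 1: Each trace watches at most $k+1$ states.** Give each monomial of $m_j(s;x)$ a *type* $\boldsymbol\eta\in\mathbb Z_{\ge0}^n$, namely its vector of degrees in the $n$ rows plus $\mathbf e_s$. The entries of a type sum to at most $k+1$.

Fix positive, rationally independent numbers $\omega_1,\dots,\omega_n$. Among the types occurring in $m_j(1;x),\dots,m_j(n;x)$, let $\boldsymbol\eta_j$ be the unique minimizer of $\boldsymbol\omega^\top\boldsymbol\eta$. Let $B_j(s;x)$ be the sum of the terms of $m_j(s;x)$ of type $\boldsymbol\eta_j$, and let $W_j$ be the support of $\boldsymbol\eta_j$. Then:

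- $|W_j|\le k+1$, and the polynomial vector $B_j$ is not identically zero;
- $B_j(s;x)$ involves only rows in $W_j$;
- $B_j(s;x)\equiv0$ for $s\notin W_j$.

Take any $x$ with positive entries such that $B_j(\cdot\,;x)\ne\mathbf 0$ for all $j$. Obtain $x^\epsilon$ by multiplying each row $s$ by $\epsilon^{\omega_s}$. For small $\epsilon>0$, this is a valid target policy. As $\epsilon\to0$,

$$\epsilon^{\omega_s}m_j(s;x^\epsilon)=\epsilon^{\boldsymbol\omega^\top\boldsymbol\eta_j}\big(B_j(s;x)+o(1)\big),\qquad \epsilon^{\omega_s}\tau(s;x^\epsilon)=\epsilon^{\omega_1+\dots+\omega_n}\,\tau(s;x).$$

Apply Eq. (2) to $x^\epsilon$ and multiply the inequality for state $s$ by $\epsilon^{\omega_s}$. Absorbing all factors that do not depend on $s$ into the coefficients gives

$$\tau(s;x)\le\sum_j|w_j^\epsilon|\,\big|B_j(s;x)+o(1)\big|\le C\,\tau(s;x).$$

Each $w_j^\epsilon$ stays bounded, because some $B_j(s;x)$ is nonzero. Passing to a convergent subsequence yields a vector $\mathbf w$ with

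$$\tau(s;x)\le\sum_j|w_jB_j(s;x)|\le C\,\tau(s;x)\qquad\text{for all }s.\tag{3}$$

**Step 2: Every ordering of $\mathcal S$ is covered by intervals $I_j\subseteq W_j$, one for each $j$.** Fix an ordering and relabel the states $1,\dots,n$ accordingly. Choose rationally independent exponents $v_{ss'}$ with $0<v_{ss'}<1$ if $|s-s'|=1$, and $v_{ss'}>n$ otherwise. Put $x_{ss'}=\zeta^{v_{ss'}}$ and let $\zeta\to0$.

Distinct monomials have distinct orders in $\zeta$. Hence every nonzero polynomial is asymptotic to one of its terms, and Eq. (3) applies for all small $\zeta$. The leading term of $\tau(s;x)$ comes from the line $1,\dots,n$ with its edges directed toward $s$. Indeed, this tree has order less than $n$, and every other tree has order greater than $n$. Denote its exponent vector by $T_s$.

By Eq. (3), each state $s$ has an index $j(s)$ with

$$\tau(s;x)/J\le|w_{j(s)}B_{j(s)}(s;x)|\le C\,\tau(s;x).$$

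Along a sequence $\zeta\to0$, the map $s\mapsto j(s)$ is constant. Since $B_{j(s)}(s;x)\neq0$, we have $s\in W_{j(s)}$.

Suppose that $s<s'$ and $j(s)=j(s')=j$. Dividing the inequalities for $s$ and $s'$ removes $w_j$. It shows that $|B_j(s;x)/B_j(s';x)|$ and $\tau(s;x)/\tau(s';x)$ agree within the factor $CJ$, so they have the same order in $\zeta$. Let $M$ and $M'$ be the exponent vectors of the leading terms of $B_j(s;x)$ and $B_j(s';x)$. Rational independence gives

$$M-M'=T_s-T_{s'}=\sum_{i=s}^{s'-1}\big(\mathbf e_{(i+1,i)}-\mathbf e_{(i,i+1)}\big).$$

The right side has a nonzero entry in each of the rows $s,\dots,s'$. The left side involves only rows in $W_j$. Therefore $\{s,\dots,s'\}\subseteq W_j$. The claim follows by taking $I_j$ to be the smallest interval, possibly empty, that contains $\{s:j(s)=j\}$.

**Step 3: Choose a bad ordering.** The sets $W_j$ do not depend on the ordering, so we may now choose the ordering against them.

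For the first bound, we may assume $J\le n$ and $k+1<n$. Put

$$\ell_0\doteq\frac{2\ln n}{\ln n-\ln(k+1)},\qquad \ell\doteq\lfloor\ell_0\rfloor+1 .$$

In a uniformly random ordering, the probability that some $\ell$ consecutive states lie in a single $W_j$ is at most $nJ\big((k+1)/n\big)^\ell<1$. So some ordering has $|I_j|\le\ell_0$ for all $j$. Step 2 gives $J\ell_0\ge n$, which is the first bound.

For the second bound, suppose that $n-k-1>2J\ln J$. Assign each state independently and uniformly to one of $J$ blocks. Every $W_j$ misses at least $n-k-1$ states. Hence the probability that some block is contained in some $W_j$ is at most

$$J^2(1-1/J)^{n-k-1}\le J^2e^{-(n-k-1)/J}<1.$$

Fix an assignment for which this does not happen, and order the states block by block. All blocks are nonempty, and no interval $I_j$ contains a block.

Now count the pairs of a block and an interval that meet. Each block meets at least two intervals, giving at least $2J$ pairs. Each interval meets at most two blocks, and an interval containing the first state meets only one. This gives at most $2J-1$ pairs, a contradiction. ∎

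### PART (c)

We may assume $J<n$. Relabel the states so that none of the first $n-J$ is one of the chosen home states. In the Complete task, take the target policy with the same transition matrix as the Lock policy $\pi_z$, and let $z\to0$.

At the home state $u$ of trace $j$, we have $d_\pi(u)\le z^{n-J}$. Also, $m_{j,\pi}(u)$ is a nonzero polynomial in $z$ of degree at most $k$, so its absolute value is at least $cz^k$ for some $c>0$ and all small $z$. The upper inequality in Eq. (2) gives $w_j=O(z^{n-J-k})$. The lower inequality at state 1 then gives

$$1/n\le d_\pi(1)=O(z^{n-J-k}).$$

Hence $J\ge n-k$. ∎

## C PROOF OF THEOREM 3.5

### PART (a)

Entry $s$ of $\operatorname{adj}(\mathbf I-\kappa\hat{\mathbf P})\hat{\boldsymbol\delta}$ is the determinant of $\mathbf I-\kappa\hat{\mathbf P}$ with column $s$ replaced by $\hat{\boldsymbol\delta}$. For fixed $\boldsymbol\theta$, this matrix has independent rows, each affine in one ratio. The entry thus has length at most $n$, or at most 1 if $\kappa=0$. Each $\hat\tau(s)$ has length at most $n-1$ and uses a different round. The total length is at most $k^*$.

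The two tables are independent, and $\mathbb E\hat{\boldsymbol\tau}=Z\mathbf d_\pi$ for some $Z>0$ by the tree theorems. Moreover, $\mathbb E\hat{\boldsymbol\delta}=\mathbf r_\pi-(\mathbf I-\gamma\mathbf P_\pi)\boldsymbol\Phi\boldsymbol\theta$. The mean update direction in a round is therefore

$$Z\det(\mathbf I-\kappa\mathbf P_\pi)\,(\mathbf b_{\rm On}-\mathbf A_{\rm On}\boldsymbol\theta).$$

The determinant is positive because $\kappa<1$. By Lemma A.2, $(\mathbf A,\mathbf b)$ is a positive multiple of $(\mathbf A_{\rm On},\mathbf b_{\rm On})$. This proves consistency.

For convergence, we use the finite-state case of Theorem 2 of Tsitsiklis and Van Roy (1997). Let $Y_j$ be a finite ergodic Markov chain, and let

$$\boldsymbol\theta_{j+1}=\boldsymbol\theta_j+\alpha_j\big(\mathbf b(Y_j)-\mathbf A(Y_j)\boldsymbol\theta_j\big)$$

with step sizes as in our statement. If the stationary mean $\bar{\mathbf A}$ is positive definite, then $\boldsymbol\theta_j\to\bar{\mathbf A}^{-1}\bar{\mathbf b}$ almost surely. Pairs of consecutive tables form such a chain on their support, since the tables are i.i.d. and take finitely many values. ∎

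### PART (b)

Use the Lock task with the policies $\pi_z$ and the single feature $\boldsymbol\Phi=\mathbf e_1+2\mathbf e_n$. Let the reward in state $s$ be $c_s$, plus 1 for advancing from state $n$. Thus $\mathbf r_{\pi_z}=\mathbf c+z\mathbf e_n$, where $\mathbf c\in\mathbb R^n$ will be chosen below.

Let $\mathbf G\doteq(\mathbf I-\kappa\mathbf P_{\pi_z})^{-1}$. Its first row satisfies $G_{1,s+1}=\kappa zG_{1,s}$ and sums to $1/(1-\kappa)$. That row is therefore $\mathbf a^\top/\Delta$, where

$$\mathbf a\doteq\big(1,\kappa z,\dots,(\kappa z)^{n-1}\big)^\top,\qquad \Delta\doteq(1-\kappa)\,\mathbf 1^\top\mathbf a .$$

State $n$ always leads to state 1 under $\pi_z$, so the last row of $\mathbf G$ is $\mathbf e_n^\top+\kappa\mathbf a^\top/\Delta$. It follows that $\boldsymbol\Phi^\top\mathbf D_{\mathbf d_{\pi_z}}\mathbf G$ is a positive multiple of $\mathbf u(z)^\top$, where

$$\mathbf u(z)\doteq(1+2\kappa z^{n-1})\,\mathbf a+2z^{n-1}\Delta\,\mathbf e_n .$$

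Hence $\theta_{\rm On}=N(z)/Q(z)$, with

$$N(z)\doteq\mathbf u(z)^\top\mathbf c+z\,u_n(z),\qquad Q(z)\doteq\mathbf u(z)^\top(\mathbf I-\gamma\mathbf P_{\pi_z})\boldsymbol\Phi .$$

The polynomial $Q$ is positive on $(0,1)$ and does not depend on $\mathbf c$. The entry $u_n$ has degree $2n-2$ if $\kappa>0$ and degree $n-1$ if $\kappa=0$. All other entries have smaller degree. Thus $\deg N=k^*$ for every $\mathbf c$.

The vector $\mathbf u$ has no complex zero. Indeed, $u_1(z)=0$ means $2\kappa z^{n-1}=-1$, so $\kappa$ and $z$ are nonzero. Then $u_n(z)=0$ forces $\Delta=0$, and hence $|\kappa z|=1$. This gives $|2\kappa z^{n-1}|=2\kappa^{2-n}\ge2$, a contradiction.

For each root of $Q$, the vectors $\mathbf c$ that make $N$ vanish there consequently lie in a proper affine subspace of $\mathbb R^n$. Choose $\mathbf c$ outside these finitely many subspaces. Then $N$ and $Q$ are coprime.

Suppose that an algorithm of length at most $k$ is consistent on this task. By Lemma A.1, its $A(z)$ and $b(z)$ are polynomials of degree at most $k$. They satisfy $A\not\equiv0$ and $bQ=AN$. So $b$ is a nonzero multiple of $N$, and $k\ge k^*$. ∎

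## D PROOF OF THEOREM 3.6

### PART (a)

Use the Lock task. In states $s<n$, let the target policy advance with probability $z$ and reset otherwise. In state $n$, let it reset with probability $y$ and stay otherwise. Then

$$\mathbf d_\pi\propto(1,z,\dots,z^{n-2},z^{n-1}/y).$$

For $c>0$, put $y=cz^{n-1}$ and let $z\to0$. We obtain $d_\pi(n)\to1/(1+c)$.

By Lemma A.1, $\bar m_\pi(n)$ is a ratio of polynomials of degree at most $n-2$ in $(z,y)$. The substitution turns $z^iy^j$ into $c^jz^{i+j(n-1)}$. Since $i\le n-2$, distinct monomials receive distinct powers of $z$.

If the numerator and denominator have the same leading monomial, its power of $c$ cancels. Otherwise the ratio tends to 0 for every $c$, or its absolute value tends to infinity for every $c$. So either the error is unbounded, or $\bar m_\pi(n)$ has a limit that does not depend on $c$. Since $1/(1+c)$ ranges over $(0,1)$, the supremum of the error is at least $1/2$. ∎

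### PART (b)

The trace $\rho_{t-1}\cdots\rho_{t-k}$ has weighting $\mathbf d_\mu^\top\mathbf P_\pi^k$. Both $\mathbf d_\mu$ and $\mathbf d_\pi$ dominate $(1-\sigma)\xi$, so their total variation distance is at most $\sigma$. Every row of $\mathbf P_\pi$ also dominates $(1-\sigma)\xi$, so each multiplication contracts this distance by the factor $\sigma$. This proves the upper bound.

For the lower bound, use the Sum task. Given $\mathbf a=(a_0,\dots,a_k)\in\mathbb Z_q^{k+1}$, let $\pi_{\mathbf a}$ take action $a_i$ in layer $i$ and action 0 in the last layer. Define $f_{\mathbf a}$ to be zero outside the last layer, and

$$f_{\mathbf a}(k+1,g)\doteq\mathbb 1\{g=a_0+\dots+a_k\}-1/q .$$

By Lemma A.1, $m_{\pi_{\mathbf a}}(s)$ is a sum of terms that each depend on at most $k$ coordinates of $\mathbf a$. Averaging $f_{\mathbf a}(s)$ over any remaining coordinate gives zero. Thus $\mathbf m_{\pi_{\mathbf a}}^\top\mathbf f_{\mathbf a}$ averages to zero over $\mathbf a$, and some $\mathbf a$ has $\bar{\mathbf m}_{\pi_{\mathbf a}}^\top\mathbf f_{\mathbf a}\le0$.

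In stationarity, at least $k+1$ steps have passed since the last restart with probability $\sigma^{k+1}$. Conditioning on the kind of that restart gives

$$\mathbf d_{\pi_{\mathbf a}}^\top\mathbf f_{\mathbf a}\ge(1-1/q)^2\sigma^{k+1}-1/q^2 .$$

The values of $f_{\mathbf a}$ lie in an interval of length 1, so the bias is at least the right side. Taking $q$ large completes the proof. ∎

## E PROOF OF THEOREM 3.8

Use the Aliased task with parameter $q$, and let $z_s\doteq\pi(1|s)\in(0,1)$. Then $\mathbf d_\pi\propto(1,qz_1)$, and

$$(1-\gamma)\,\theta_{\rm On}=\frac{z_1(1+qz_2)}{1+qz_1}.$$

Suppose that a feature-based algorithm of finite length is consistent for every $q\in(0,1)$. Let $H_q(z_1,z_2)$ be the determinant of its matrix $\mathbf A$, including any auxiliary parameters. By Lemma A.1, $H_q$ is a polynomial. By Cramer's rule, there is a polynomial $N_q$ with

$$H_q(z_1,z_2)\,z_1(1+qz_2)=(1+qz_1)\,N_q(z_1,z_2).$$

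This polynomial identity holds on an open set, and hence everywhere. Substituting $z_1=-1/q$ shows that the polynomial $H_q(-1/q,\cdot)$ is identically zero. In particular, $H_q(-1/q,-1/q)=0$.

When $z_1=z_2=z$, each ratio is a function of the action alone. The joint law of the features, actions, rewards, and ratios then does not depend on $q$. So $H_q(z,z)$ is the same polynomial $H(z)$ for every $q$. It vanishes at $-1/q$ for all $q\in(0,1)$ and is therefore identically zero. Thus $\mathbf A$ is singular whenever $z_1=z_2$, which contradicts consistency. ∎
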